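\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cls}{\mathfrak{S}}
\newcommand{\rot}{\operatorname{rot}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\peq}{\mathrel{{+}{=}}}
\newcommand{\ra}{\mathsf{a}}
\newcommand{\rb}{\mathsf{b}}
\newcommand{\re}{\mathsf{e}}
\newcommand{\rr}{\mathsf{r}}

\title{The VC-dimension of ReLU neural ODEs is finite but exponential,\\ even under stability}
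\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Neural Ordinary Differential Equations (neural ODEs) with ReLU activation as Linear Parameter-Varying (LPV) systems scheduled by their own activation pattern. For $n$ states and neurons, bounded weights and a bounded integration interval, we prove that the VC-dimensions of the output and of the scheduling signal lie between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. The lower bound holds for arbitrarily small weights, arbitrarily short intervals and arbitrarily strong stability, because such a system can simulate a ReLU network of depth $2^{\Omega(n)}$. The upper bound rests on an explicit non-Zeno theorem for piecewise affine vector fields. It shows that the largest number of activation switches along one trajectory, with $m$ neurons in a fixed dimension $d$, has exact order $m^d$.
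\end{abstract}

\section{Introduction}

This paper is about the number of examples needed to learn a neural ODE \cite{chen} with Rectified Linear Unit (ReLU) activation. Such an ODE is an LPV system whose scheduling signal records which neurons are active. R\'acz, Petreczky and Dar\'oczy \cite{rpd} proved Probably Approximately Correct (PAC) bounds for stable LPV systems that do not grow with the integration interval, and proposed to carry them over to ReLU neural ODEs through this embedding. Their argument assumes that the family of scheduling maps is finite or has finite VC-dimension. They left open whether this is true. By analogy with feedforward networks \cite{hanin}, they suggested that the VC-dimension, or even the number of activation sequences, might be small.

The suggestion is natural. The VC-dimension of a feedforward ReLU network is polynomial in the number of weights, and an ODE with small weights that runs for a short time looks like a single residual layer. On the other hand, even finiteness is unclear. The switching times are defined implicitly, and their number has to be controlled uniformly over all weights, including nearly degenerate ones.

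Our main contribution, Theorem~\ref{thm:main}, answers both questions. The VC-dimension is finite, with no stability assumption, and this gives a PAC bound for classification with no margin condition and no assumption on the activation regions. But it is not small. For $n$ states and neurons its logarithm is $n$ up to a logarithmic factor, although there are only $O(n^2)$ weights. A single system can produce doubly exponentially many activation sequences. Stability removes neither the exponential dependence on $n$ nor the dependence on the integration interval.

Two other results enter the proof. Theorem~\ref{thm:visits} bounds how often a trajectory of a Lipschitz vector field can return to a polytope on which the field is affine, whatever the shape of the polytope. It yields the sharp order of the number of activation switches, Theorem~\ref{thm:switch}. In the other direction, Lemmas~\ref{lem:run} and~\ref{lem:pebble} show that a neural ODE of size $O(K)$ with arbitrarily small weights computes $2^K$ iterations of a fixed ReLU layer, up to a positive factor and an arbitrarily small relative error.

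\section{Related results}

The bounds of \cite{rpd} were developed further in \cite{rgpbd}, where the scheduling signal is an external input. Generalization bounds for neural ODEs with Lipschitz losses appear in \cite{marion,bleistein,hr}. These are scale-sensitive, and they do not control the VC-dimension. The papers \cite{sontag,hrs} use VC theory for smooth continuous-time networks after replacing signals by finitely many derivatives, and \cite{kuusela} treats linear systems. We consider the exact flow of a non-smooth nonlinear system.

For networks with finitely many computation steps the VC-dimension is polynomial in the size. This is known for ReLU networks \cite{bhlm}, for discrete-time recurrent networks \cite{koiran} and for Pfaffian activations \cite{km}; see \cite{kratsios} for finiteness in general definable feedforward networks. None of these results applies to a flow. Our upper bound uses the component counting method of \cite{warren,km} and Khovanskii's theorem \cite{khov}, once the flow has been given a finite description.

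That a trajectory of a continuous piecewise affine system switches finitely often in finite time is known \cite{sussmann,cps}. Shen \cite{shen} proved that bounds exist which are uniform over families of such systems, under uniformity conditions on the family. Our bound is explicit, needs no condition on the geometry of the pieces, and has the optimal order in $m$. Its proof adapts the Rolle inequality for curves of Khovanskii and Yakovenko \cite{ky}, and uses a polyhedral version of the regular cells of Kurdyka \cite{kurdyka}.

The lower bounds borrow folding \cite{telgarsky}, Cantor encodings and bit extraction \cite{siegelmann,bhlm}, clocked registers in ODEs \cite{branicky}, and Bennett's reversible simulation \cite{bennett}. Simulations by networks or ODEs usually spend a unit of time or a layer on each step \cite{siegelmann,branicky,bournez}. Kawamura \cite{kawamura} performs exponentially long computations with a Lipschitz ODE in unit time, using a right-hand side that itself has exponentially fine structure. Here the right-hand side is one layer of $O(n)$ neurons.

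\section{Problem statement}

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm, and $\sigma(a)=\max\{a,0\}$, applied coordinatewise. A ReLU neural ODE is a system
\begin{equation}\label{eq:sys}
\Sigma\;\begin{cases}
\dot x(t)=A_0x(t)+B_0u(t)+b_0+W\sigma(z(t)),\qquad x(0)=0,\\
z(t)=Ax(t)+Bu(t)+b,\\
y(t)=Cx(t),
\end{cases}
\end{equation}
on $[0,T]$, with state $x(t)\in\R^d$, input $u(t)\in\R^{n_{in}}$, preactivations $z(t)\in\R^m$ and scalar output. Its weights form a vector $\theta\in\R^{n_\theta}$. The \emph{scheduling signal} is $p_i(t)=\mathbf 1[z_i(t)\ge0]$, $1\le i\le m$. Since $\sigma(z)=\diag(p)z$, the system is an LPV system with state matrix $A_0+\sum_ip_iA_i$, where $A_i=We_ie_i^TA$.

For $L,\varepsilon>0$ and $\alpha\ge0$ we consider the families
\begin{align*}
\cls(d,m,L)&=\{\Sigma:\ \norm{A_0}+\norm W\norm A\le L\},\\
\cls_\alpha(d,m,\varepsilon)&=\{\Sigma:\ A_0=-\alpha I,\ \norm W\norm A\le\varepsilon\}\subseteq\cls(d,m,\alpha+\varepsilon).
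\end{align*}
We prove upper bounds for the first family and lower bounds for the second. Smaller systems are included in both by adding idle states and neurons.

\begin{remark}
For $\alpha>\varepsilon$ the systems of $\cls_\alpha(d,m,\varepsilon)$ contract at rate $\alpha-\varepsilon$. Moreover $\sum_{i\ge1}A_i^TA_i\preceq\varepsilon^2I$. Hence the stability condition of \cite{rpd,rgpbd},
\[
A_0^TQ+QA_0+\sum_{i=1}^mA_i^TQA_i+C^TC\prec-\lambda Q,\qquad\lambda\ge m,
\]
holds with $Q=I$ whenever $2\alpha>\lambda+\varepsilon^2+\norm C^2$. Our examples have $\norm C\le 1$ and allow every $\alpha$.
\end{remark}

An arbitrary input can switch a neuron arbitrarily often, so inputs have to be restricted. We use the sampled-data model.

\begin{assumption}
Inputs belong to the set $\mathcal U_k$ of piecewise constant functions on $[0,T]$ with at most $k$ pieces. Their values and breakpoints are arbitrary.
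\end{assumption}

\begin{definition}
The \emph{switching number} $S(\Sigma,u)$ is the least number of intervals into which $[0,T]$ can be cut so that, in the interior of each, $u$ is constant and no $z_i$ takes both a positive and a negative value.
\end{definition}

On each such interval the dynamics is affine, so $z$ is analytic and $p$ is constant outside a finite set. The list of these constant values, with consecutive repetitions merged, is the \emph{activation sequence} of $(\Sigma,u)$.

The VC-dimension of a class of Boolean functions is the largest size of a set that it shatters, that is, on which it realizes all labelings. For a family $\cls$ of systems let $V_y(\cls)$ and $V_p(\cls)$ be the VC-dimensions of the classes
\[
\{u\mapsto\mathbf 1[y(T)\ge0]\}_{\Sigma\in\cls},\qquad\{(u,t,i)\mapsto p_i(t)\}_{\Sigma\in\cls},
\]
where $u\in\mathcal U_k$. The first governs the sample complexity of classification. The second is the meaning we give to the VC-dimension of the scheduling maps in \cite{rpd}.

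\section{Switching complexity of neural ODEs}

In this section we determine how many times the scheduling signal can change.

\begin{theorem}\label{thm:switch}
\begin{enumerate}
\item[(i)] For all $\Sigma\in\cls(d,m,L)$ and $u\in\mathcal U_k$,
\[
S(\Sigma,u)\le(6d)^{7d}\,m^d\,(k+LT).
\]
\item[(ii)] For all $m\ge6d$, $\alpha\ge0$ and $\varepsilon,T>0$ there is $\Sigma\in\cls_\alpha(d,m,\varepsilon)$ with
\[
S(\Sigma,0)\ge\lfloor m/(6d)\rfloor^d.
\]
\end{enumerate}
\end{theorem}

For fixed $d$, $k$ and $LT$ both bounds have order $m^d$. This is also the order of the total number of regions cut out by $m$ hyperplanes, and the trajectory in (ii) visits that many different regions. A straight line visits at most $m+1$. Part (i) follows from a statement that does not mention networks.

\begin{theorem}\label{thm:visits}
Let $f:\R^d\to\R^d$ be $L$-Lipschitz, and affine on a polytope $P$ that has nonempty interior and is given by $r$ inequalities. For every solution of $\dot x=f(x)$, the set $\{t\in[0,T]:x(t)\in P\}$ has at most $(14rd)^{3d}(1+LT)$ connected components.
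\end{theorem}

\subsection*{Proof of Theorem \ref{thm:visits}}

The idea is that a short time interval can be cut into few parts, on each of which some inequality defining $P$ keeps its status. That inequality can then be discarded. To find the parts we measure rotation. For a nonvanishing $C^1$ curve $Y$ on a compact interval $J$, let $\rot(Y)$ be the length of the spherical curve $Y/|Y|$. The case $\kappa=0$ of the first lemma is the inequality of \cite{ky}.

\begin{lemma}\label{lem:rolle}
If $Y,Z$ are nonvanishing $C^1$ curves on $J$ and $|\dot Y-Z|\le\kappa|Y|$, then
\[
\rot(Y)\le\rot(Z)+\pi+2\kappa|J|.
\]
\end{lemma}

We prove it in Appendix~\ref{app:rolle}. In the next two lemmas $x$ is a $C^1$ curve in $\R^d$ on a compact interval $J$, and
\begin{equation}\label{eq:pert}
\dot x=Mx+\beta+v(t),\qquad\zeta=Hx+h\in\R^r,\qquad\norm M\le\frac1{2d},\qquad|J|\le1 .
\end{equation}
By the Cayley--Hamilton theorem,
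\begin{equation}\label{eq:ch}
M^d=\sum_{j=0}^{d-1}a_jM^j\qquad\text{with}\qquad\sum_j|a_j|\le\Big(1+\frac1{2d}\Big)^d-1<1.
\end{equation}

\begin{lemma}\label{lem:zeros}
Assume \eqref{eq:pert} and $\norm H|v|\le|\zeta|$. Call a subinterval of $J$ \emph{full} if every coordinate of $\zeta$ has a zero in it, but $\zeta$ is not identically zero on it. Then any family of non-overlapping full intervals has at most $11d\sqrt r$ members.
\end{lemma}

\begin{proof}
Put $\zeta^{[0]}=\zeta$ and $\zeta^{[j]}=HM^{j-1}(Mx+\beta)$ for $j\ge1$. Then
\[
\tfrac{d}{dt}\zeta^{[j]}=\zeta^{[j+1]}+HM^jv,\qquad|HM^jv|\le2^{-j}|\zeta|.
\]
Fix $\eta>0$ and define nonvanishing curves in $\R^{1+r(d+1)}$ by
\[
Y_j=(\eta,\zeta^{[j]},\zeta^{[j-1]},\dots,\zeta^{[0]},0,\dots,0),\qquad0\le j\le d.
\]
For $j<d$ we have
\[
\dot Y_j-Y_{j+1}=(-\eta,HM^jv,\dots,Hv,-\zeta,0,\dots,0).
\]
Its squared norm is at most $\eta^2+\frac73|\zeta|^2\le4|Y_j|^2$. By Lemma~\ref{lem:rolle}, $\rot(Y_j)\le\rot(Y_{j+1})+\pi+4$. By \eqref{eq:ch}, $|\zeta^{[d+1]}|\le|Y_d|$, so $|\dot Y_d|\le(\sqrt2+2/\sqrt3)|Y_d|$ and $\rot(Y_d)\le3$. Therefore $\rot(Y_0)\le d(\pi+4)+3\le11d$ for every $\eta$.

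In a full interval choose $t$ with $\zeta(t)\ne0$, and $i$ with $|\zeta_i(t)|\ge|\zeta(t)|/\sqrt r$. The coordinate $\zeta_i/|Y_0|$ of $Y_0/|Y_0|$ vanishes somewhere in the interval. At $t$ its modulus is at least $1/\sqrt r-o(1)$ as $\eta\to0$. Each full interval thus contributes at least $1/\sqrt r-o(1)$ to $\rot(Y_0)$.
\end{proof}

\begin{lemma}\label{lem:exc}
Assume \eqref{eq:pert} and $\norm H|v|\le|\sigma(-\zeta)|$. Then $\{t\in J:\zeta(t)\ge0\}$ has at most $(12d\sqrt r)^r$ components.
\end{lemma}

\begin{proof}
An \emph{excursion} is an interval with $\zeta\ge0$ at both ends, in which some coordinate of $\zeta$ takes a negative value. Put $N_0=1$ and $N_r=(\lfloor11d\sqrt r\rfloor+1)N_{r-1}$. We claim that there are fewer than $N_r$ non-overlapping excursions. This is clear for $r=0$.

Suppose there are $N_r$ of them. Divide them into $\lfloor11d\sqrt r\rfloor+1$ consecutive groups of size $N_{r-1}$. By Lemma~\ref{lem:zeros}, on the convex hull $J'$ of one group some coordinate $\zeta_i$ has no zero. It is nonnegative at the ends of $J'$, hence positive on $J'$. Delete the $i$th row of $H$ and $h$. This does not increase $\norm H$. On $J'$ it does not change $|\sigma(-\zeta)|$, and the $N_{r-1}$ excursions remain excursions. This contradicts the claim for $r-1$.

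Two points in different components bound an excursion, so there are at most $N_r\le(12d\sqrt r)^r$ components.
\end{proof}

To apply Lemma~\ref{lem:exc} we have to bound the distance to $P$ by the violation of its inequalities. For thin polytopes the constant in such a bound can be arbitrarily large. Subdivision removes this difficulty.

\begin{lemma}\label{lem:prism}
A nonempty polytope in $\R^d$ given by at most $r$ inequalities is a union of at most $r^{2d}$ nonempty polytopes $Q=\{x:Hx+h\ge0\}$, where $H$ has at most $2d$ rows, all of unit norm, and
\[
\dist(x,Q)\le\big((r+1)^d-1\big)\,|\sigma(-Hx-h)|_\infty\qquad\text{for all }x\in\R^d.
\]
\end{lemma}

We prove it in Appendix~\ref{app:prism}.

\begin{proof}[Proof of Theorem \ref{thm:visits}]
Write $f(x)=Mx+\beta$ on $P$. Since $P$ has interior, $\norm M\le L$. Fix a piece $Q$ from Lemma~\ref{lem:prism} and put $\zeta=Hx+h$. The function $v=f(x)-Mx-\beta$ is $2L$-Lipschitz in $x$ and vanishes on $Q$. Hence
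\[
\norm H|v|\le\sqrt{2d}\cdot2L(r+1)^d\,|\sigma(-\zeta)|.
\]
If time is measured in units of $1/(4d(r+1)^dL)$, Lemma~\ref{lem:exc} applies on every unit interval and gives at most $(288d^3)^d$ components. At most $(8r)^d(1+LT)$ such intervals cover $[0,T]$. Summing over intervals and pieces gives $(2304\,r^3d^3)^d(1+LT)$, and $2304<14^3$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:switch}}

\begin{proof}[Proof of (i)]
Consider one piece of $u$, of length $T'$, and a cube containing the trajectory. The hyperplanes $\{z_i=0\}$, for those $z_i$ that depend on $x$, cut the cube into polytopes. On each of them the vector field is affine and every $z_i$ has a weakly constant sign.

The $d$-simplices of the barycentric subdivision correspond to flags of faces $F_0\subset\dots\subset F_d$ with $\dim F_j=j$. For $1\le j\le d$, record one of the at most $m+2d$ hyperplanes that contains $F_{j-1}$ but not $F_j$, and the side on which $F_j$ lies. These data determine the affine hulls of $F_{d-1},\dots,F_0$, and then the faces $F_0,\dots,F_d$ in turn. So there are at most $(2m+4d)^d\le(6md)^d$ simplices.

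Apply Theorem~\ref{thm:visits} to each simplex, with $r=d+1\le2d$, and cut at the endpoints of all components. On each resulting interval the trajectory stays in one simplex. The number of intervals is at most
\[
2(6md)^d(28d^2)^{3d}(1+LT')\le(6d)^{7d}m^d(1+LT').
\]
Now sum over the pieces of $u$.
\end{proof}

The lower bound uses a construction that we also need in the next section.

\begin{definition}
A \emph{clock} of speed $\nu>0$ is a $C^1$ function $s$ on $[0,T]$ such that $s(0),s(T)\notin[1,2]$ and $|\dot s|=\nu$ wherever $s\in[1,2]$. The set $\{s\in[1,2]\}$ then consists of finitely many intervals of length $1/\nu$. We call them the rising and the falling \emph{passes} of $s$.

A \emph{program} is a finite set of symbols, each with a level in $\{0,\dots,K\}$. There is one symbol of level $0$, the root. Each symbol either is an \emph{instruction} or has an \emph{expansion}, which is a word of at most $q$ symbols of the next level. Expanding the root recursively gives a word of instructions, the \emph{word of the program}.
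\end{definition}

Let $\varphi$ be $C^1$, piecewise quadratic and zero outside $[1,2]$. Since $\dot s=\pm\nu$ is constant on each pass,
\begin{equation}\label{eq:basic}
\frac{d}{dt}\big(\varphi(s)\,\dot s/\nu\big)=\nu\,\varphi'(s).
\end{equation}
The right-hand side is a linear combination of neurons $\sigma(s-a)$, one for each knot $a$ of $\varphi$.

Let $\varphi_0$ vanish outside $[0,1]$, and let $\varphi_0'$ interpolate linearly the values $0,9,9,-9,-9,0$ at $0,\frac16,\frac13,\frac23,\frac56,1$. Then $\varphi_0$ rises from $0$ to $3$ and falls back, and $|\varphi_0'|=9$ wherever $\varphi_0\in[\frac34,\frac94]$. For $1\le i\le q$ the function $\varphi_i(s)=\varphi_0(q(s-1)-i+1)$ is supported on the \emph{slot} $[1+\frac{i-1}q,1+\frac iq]$.

Given a program, attach to its root a clock of speed $\nu_0$, and put $\nu_j=(9q)^j\nu_0$. Attach to every symbol $Y$ of level $j+1$ a state $s_Y$ with
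\begin{equation}\label{eq:clock}
\dot s_Y=\nu_j\sum_{(X,i)}\varphi_i'(s_X),\qquad s_Y(0)=0.
\end{equation}
The sum is over the pairs such that $Y$ is the $i$th symbol in the expansion of $X$. Each pair costs six neurons.

\begin{lemma}\label{lem:clock}
The state of a symbol of level $j$ is a clock of speed $\nu_j$. For every pair $(X,i)$ in \eqref{eq:clock} and every rising pass of $s_X$, the clock $s_Y$ makes one rising and one falling pass while $s_X$ is in the interior of slot $i$. It has no other passes.
\end{lemma}

\begin{proof}
We use induction on the level, and prove also that all passes of clocks of one level are pairwise disjoint. By \eqref{eq:basic}, $s_Y=\sum_{(X,i)}\varphi_i(s_X)\dot s_X/\nu_j$. At most one term is nonzero at any time. In a falling pass of $s_X$ the term is nonpositive. In a rising pass it equals $\varphi_i(s_X)$, which goes up to $3$ and back, and crosses $[1,2]$ at speed $9q\nu_j$. These pairs of passes lie in disjoint time intervals.
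\end{proof}

Consequently, if the root has an expansion, then in every rising pass of the root the instructions make their pairs of passes at disjoint times, in the order of the word of the program.

\begin{proof}[Proof of (ii)]
Let $q=\lfloor m/(6d)\rfloor$. Take one symbol on each of the levels $0,\dots,d-1$, and expand each but the last into $q$ copies of the next. Call the clocks $s_0,\dots,s_{d-1}$, with $s_0=3t$ on $[0,1]$. For $j<d-1$, the neurons in \eqref{eq:clock} include $\sigma(s_j-1-i/q)$ for $0\le i<q$. Add these neurons also for $j=d-1$, with zero outgoing weights. There are at most $6qd\le m$ neurons in total.

By Lemma~\ref{lem:clock}, for every $(i_0,\dots,i_{d-1})\in\{1,\dots,q\}^d$ there is a time at which each $s_j$ is in the interior of slot $i_j$. At any two of these $q^d$ times some preactivation has strictly opposite signs. So the switching number is at least $q^d$.

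Write this system as $\dot x=f(x)$. Finitely many strict signs persist for $\dot x=-(\alpha/\kappa)x+f(x)$ when $\kappa$ is large. After a change of time they occur for $\dot x=-\alpha x+\kappa f(x)$ on $[0,1/\kappa]\subseteq[0,T]$. Finally replace $s_j$ by $R^{-j}s_j$. By positive homogeneity of $\sigma$, this rescales the biases, keeps $A$ and $A_0$, and divides $W$ by $R$. For large $R$ we get $\norm W\norm A\le\varepsilon$.
\end{proof}

\section{VC-dimension of neural ODEs}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $c\ge1$ such that the following holds, with $V$ standing for either $V_y$ or $V_p$.
\begin{enumerate}
\item[(i)] For all $d,m,k\ge1$ and $L,T>0$,
\[
V(\cls(d,m,L))\le n_\theta^2\,(2md)^{cd}\,(k+LT)^2.
\]
\item[(ii)] Let $n=\min\{d,m\}\ge c$ and $n_{in}\ge2$. For all $\alpha\ge0$ and $\varepsilon,T>0$, and already for constant inputs,
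\[
V(\cls_\alpha(d,m,\varepsilon))\ge\max\{2^{n/c},\ \varepsilon T/c\}.
\]
\item[(iii)] Under the conditions of (ii), one system in $\cls_\alpha(d,m,\varepsilon)$ has at least $2^{2^{n/c}}$ different activation sequences on constant inputs.
\end{enumerate}
\end{theorem}

For $d=m=n$, with $n_{in}\ge2$, $k$, $L$ and $T$ fixed, this gives $2^{\Omega(n)}\le V\le2^{O(n\log n)}$. For fixed $d$ the upper bound is polynomial in all other quantities. The exponential cost is therefore due to the state dimension and not to the width. Since $\alpha$ is arbitrary in (ii), no stability margin makes the VC-dimension independent of $T$.

For a distribution on $\mathcal U_k\times\{0,1\}$, let $\mathcal L(\Sigma)$ be the error probability of the classifier $\mathbf 1[y(T)\ge0]$. Let $\mathcal L_N(\Sigma)$ be its error frequency on $N$ independent examples. Theorem~\ref{thm:main} and the standard VC bounds \cite[Theorem 6.8 and Corollary 6.4]{ssbd} give the following, with an absolute constant $c'$.

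\begin{corollary}
With probability at least $1-\delta$, all $\Sigma\in\cls(d,m,L)$ satisfy
\[
|\mathcal L(\Sigma)-\mathcal L_N(\Sigma)|\le\frac{c'}{\sqrt N}\Big(n_\theta(2md)^{cd/2}(k+LT)+\sqrt{\log(2/\delta)}\Big).
\]
Conversely, under the conditions of (ii) let $2N\le\max\{2^{n/c},\varepsilon T/c\}$. For every learning algorithm there is a distribution on which some $\Sigma\in\cls_\alpha(d,m,\varepsilon)$ has error zero, while with probability at least $1/7$ the algorithm returns a classifier with error at least $1/8$.
\end{corollary}

\subsection*{Proof of Theorem \ref{thm:main} (i)}

Let $\Theta\subseteq\R^{n_\theta}$ be the set of weights of $\cls(d,m,L)$. A \emph{test function} is a map $\theta\mapsto y(t)$ or $\theta\mapsto z_i(t)$, with $u\in\mathcal U_k$, $t$ and $i$ fixed. By Gr\"onwall's inequality, test functions are locally Lipschitz on $\R^{n_\theta}$. The switching bound enters through the following lemma, proved in Appendix~\ref{app:level}.

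\begin{lemma}\label{lem:level}
Let $f_1,\dots,f_l$ be test functions, $0\le l\le n_\theta$, and let $a_1,\dots,a_l\in\R$. The set $\{\theta\in\Theta:f_j(\theta)=a_j\text{ for all }j\}$ has at most $\mathcal B$ connected components, where
\[
\log\mathcal B\le n_\theta^2(2md)^{O(d)}(k+LT)^2.
\]
\end{lemma}

\begin{proof}[Proof of (i)]
Suppose that $\theta\mapsto(\mathbf 1[f_j(\theta)\ge0])_{j\le N}$ takes all $2^N$ values on $\Theta$. Choose thresholds $a_j^0<a_j^1<0$ close enough to zero that all the sets
\[
K_\omega=\{\theta\in\Theta:\ f_j\ge a_j^1\text{ if }\omega_j=1,\ \ f_j\le a_j^0\text{ if }\omega_j=0\},\qquad\omega\in\{0,1\}^N,
\]
are nonempty. They are pairwise disjoint. A locally Lipschitz image of $\R^{n_\theta}$ in $\R^{n_\theta+1}$ has measure zero. So we can choose the thresholds such that no $\theta$ satisfies more than $n_\theta$ of the $2N$ equations $f_j=a_j^0$, $f_j=a_j^1$.

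For each $\omega$ take a point of $K_\omega$ at which the set of active constraints is maximal. Let $Z\subseteq\Theta$ be the set where these constraints hold with equality. By maximality, all other constraints are strict at every point of $K_\omega\cap Z$. Thus $K_\omega\cap Z$ is nonempty, open and closed in $Z$, and it contains a component of $Z$.

There are at most $(2N+1)^{n_\theta}$ possible sets $Z$. Hence $2^N\le(2N+1)^{n_\theta}\mathcal B$, which gives $N=O(\log\mathcal B+n_\theta\log(2n_\theta))$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main} (ii) and (iii)}

It is enough to construct homogeneous systems
\begin{equation}\label{eq:hom}
\dot\xi=W\sigma(A\xi),\qquad\xi(0)=Eu,\qquad\text{with output }C\xi(T)\text{ and }CE=0 .
\end{equation}
Indeed, for constant $u$ the function $x=e^{-\alpha t}\xi-Eu$ solves
\[
\dot x=-\alpha x-\alpha Eu+W\sigma(Ax+AEu),\qquad x(0)=0.
\]
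Here $z=e^{-\alpha t}A\xi$ and $y=e^{-\alpha t}C\xi$, so all signs are preserved. Our inputs will have $u_1=1$. Biases are supplied by a constant state with initial value $u_1$, and linear terms are written as $a=\sigma(a)-\sigma(-a)$.

First we let the clocks drive a computation. A \emph{layer} is a map $G(\rr)=W_G\sigma(A_G\rr)$. Layers are positively homogeneous and include all linear maps. Let $\rho$ be a vector made of blocks, called \emph{registers}. Suppose that every instruction $Y$ of a program has the form $[\rr'\peq G(\rr)]$, with a layer $G$ and two different registers $\rr,\rr'$. Fix $\mu>0$. To \emph{run} the program means to execute its word from left to right, where an instruction of level $j$ adds $\gamma_jG(\rr)$ to $\rr'$, and $\gamma_j=2\mu/\nu_j$.

Let $\psi$ be the cubic B-spline with five equally spaced knots from $1$ to $2$. It is $C^2$, positive on $(1,2)$ and zero elsewhere. For every instruction $Y$ of level $j$ add two states
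\begin{equation}\label{eq:gate}
\dot h_Y=\nu_j\psi''(s_Y),\qquad\dot g_Y=\nu_jh_Y,\qquad h_Y(0)=g_Y(0)=0.
\end{equation}
By \eqref{eq:basic} with $\varphi=\psi'$ we have $g_Y=\psi(s_Y)$. Write the layer of $Y$, as a vector field on the space of all registers, in the form $G_Y(\rho)=\sum_lw_{Y,l}\,\sigma(a_{Y,l}^T\rho)$. For $R\ge1$ let
\begin{equation}\label{eq:data}
\dot\rho=\mu\sum_{Y,l}w_{Y,l}\big(\sigma(a_{Y,l}^T\rho)-\sigma(a_{Y,l}^T\rho-Rg_Y)\big).
\end{equation}

We use two root clocks. The \emph{linear root} is $s=3t/T$, and it has one rising pass. The \emph{periodic root} solves $\ddot s=\sigma(-s)-\sigma(s-3)$ with $s(0)=0$, $\dot s(0)=1$, over a whole number of periods. It has speed $1$, period $6+2\pi$, and one rising pass in each period.

\begin{lemma}\label{lem:run}
\begin{enumerate}
\item[(a)] For each $\rho(0)$, as $R\to\infty$ the solution of \eqref{eq:data} converges uniformly to a path that runs the program once in each rising pass of the root. Each letter is executed during its two passes, and the path is constant at all other times.
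\item[(b)] After rescaling the states other than $\rho$, the whole system has the form $\dot\xi=W\sigma(A\xi)$. For the linear root, $\norm A\le a$ and $\norm W\le a(\mu+1/R)$, with $a$ independent of $\mu$ and $R$. For the periodic root, $\norm A$ and $\norm W$ are bounded independently of $R$ and of the number of periods.
\end{enumerate}
\end{lemma}

We prove it in Appendix~\ref{app:run}.

A flow with small weights cannot overwrite a register. It can only add to it a small multiple of a value computed elsewhere. By homogeneity the small factors do not affect signs. A register can be cleared by computing its content again and subtracting it, and Bennett's recursion \cite{bennett} arranges this with few registers.

\begin{lemma}\label{lem:pebble}
Let $F:\R^5\to\R^5$ be a layer and $K\ge1$. There is a program with $q=15$ and $O(K)$ symbols and registers, using only the layers $\pm F$ and $\pm\mathrm{id}$, with the following property. If it is run with $Z$ in the register $\ra_0$ and zero in all others, it ends with $\Gamma F^{2^K}(Z)$ in the register $\rb_0$. Here $F^j$ denotes the $j$th iterate, and $\Gamma>0$ does not depend on $Z$.
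\end{lemma}

\begin{proof}
Use registers $\ra_j,\rb_j,\re_j\in\R^5$ and symbols $\Pi_j^\pm$ of level $j$, for $0\le j\le K$. On level $0$ keep only the root $\Pi_0^+$. Let $\Pi_K^\pm$ be the instruction $[\rb_K\peq\pm F(\ra_K)]$. For $j<K$ expand
\[
\Pi_j^\pm\ \longrightarrow\ Q^+(\ra_j,\re_j)\;Q^\pm(\re_j,\rb_j)\;Q^-(\ra_j,\re_j),
\]
where $Q^\pm(\rr,\rr')$ abbreviates the following five symbols of level $j+1$:
\[
[\ra_{j+1}\peq\rr]\quad\Pi_{j+1}^+\quad[\rr'\peq\pm\rb_{j+1}]\quad\Pi_{j+1}^-\quad[\ra_{j+1}\peq-\rr].
\]
We claim that if $\re_j$ and all registers of index greater than $j$ vanish, then $\Pi_j^\pm$ adds $\pm\Gamma_jF^{2^{K-j}}(\ra_j)$ to $\rb_j$ and has no other net effect, where $\Gamma_j>0$. For $j=K$ this holds with $\Gamma_K=\gamma_K$.

Assume the claim for $j+1$, and put $G=F^{2^{K-j-1}}$ and $\kappa=\gamma_{j+1}^2\Gamma_{j+1}$. By homogeneity, $Q^\pm(\rr,\rr')$ adds $\pm\kappa G(\rr)$ to $\rr'$ and returns $\rb_{j+1}$ and $\ra_{j+1}$ to zero. So the first block of $\Pi_j^\pm$ sets $\re_j=\kappa G(\ra_j)$. The second adds $\pm\kappa^2G(G(\ra_j))$ to $\rb_j$, and the third clears $\re_j$. This proves the claim with $\Gamma_j=\kappa^2$.
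\end{proof}

It remains to choose $F$. The function
\[
\chi(a)=\sigma(3a-1)-\sigma(3a-2)-\sigma(3a-3)+\sigma(3a-4)
\]
equals $1$ on $[\frac23,1]$ and vanishes outside $(\frac13,\frac43)$. Define
\begin{align*}
F(\vartheta,\eta,\iota,o)&=\Big(3\vartheta-2\chi(\vartheta),\ \tfrac{\eta+2\chi(\vartheta)}3,\ \iota-2,\ o+\chi(\vartheta+\iota)-\tfrac12\chi(1+\iota)\Big),\\
F^-(\vartheta,\eta,\iota,o)&=\Big(\tfrac{\vartheta+2\chi(\eta)}3,\ 3\eta-2\chi(\eta),\ \iota+2,\ o-\chi(\eta+\iota+2)+\tfrac12\chi(3+\iota)\Big).
\end{align*}
Both become layers on $\R^5$ when a fifth coordinate, which they leave unchanged, carries the biases. We omit this coordinate from the notation when it equals $1$.

Let $\vartheta,\eta$ lie in the middle-thirds Cantor set, and let $\iota$ be an even integer. Then $F$ moves the leading ternary digit $2\chi(\vartheta)$ of $\vartheta$ to the front of $\eta$. It adds $\chi(\vartheta)-\frac12$ to $o$ if $\iota=0$, and keeps $o$ otherwise. On such points $F^-\circ F$ is the identity. For $\omega\in\{0,1\}^D$ and $0\le j<D$ put
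\[
\vartheta_\omega=\sum_{i=0}^{D-1}2\omega_i3^{-i-1},\qquad Z_0=(\vartheta_\omega,0,2j,0),\qquad Z_{i+1}=F(Z_i).
\]
The counter $\iota$ vanishes exactly at $Z_j$, where the leading digit is $2\omega_j$. Therefore
\begin{equation}\label{eq:bit}
\text{the }o\text{-coordinate of }Z_D\text{ equals }\omega_j-\tfrac12 .
\end{equation}

\begin{proof}[Proof of (ii)]
\emph{Dependence on $n$.} Let $D=2^K$, and take the program of Lemma~\ref{lem:pebble} with the linear root. The system \eqref{eq:clock}, \eqref{eq:gate}, \eqref{eq:data} has $O(K)$ states and neurons. Let $C$ read the $o$-coordinate of $\rb_0$. Add a neuron with preactivation $C\xi$ and zero outgoing weights, so that a bound for $V_y$ is also one for $V_p$.

Take the inputs $u=(1,j)$, $0\le j<D$. For each labeling $\omega$ there is a matrix $E$ with $CE=0$ that puts $Z_0$ into $\ra_0$ and gives all other states their prescribed initial values. By Lemma~\ref{lem:run}(b) we can fix $\mu$ such that $\norm W\norm A\le\varepsilon$ for all large $R$. By Lemma~\ref{lem:run}(a), Lemma~\ref{lem:pebble} and \eqref{eq:bit}, the output tends to $\Gamma(\omega_j-\frac12)$ as $R\to\infty$. There are finitely many pairs $(\omega,j)$, so for one large $R$ all signs are correct. Thus $2^K$ inputs are shattered, and $K$ can be taken proportional to $n$.

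\emph{Dependence on $T$.} Put $G=F-F^-$ and $Z_{-1}=F^-(Z_0)=(\vartheta_\omega/3,0,2j+2,0)$. Then $Z_{i+1}=Z_{i-1}+G(Z_i)$ for all $i\ge0$. Take the periodic root with the expansion
\[
[\rr'\peq G(\rr)]\ [\rr\peq G(\rr')],
\]
with $q=2$ and $\mu=9$, so that $\gamma_1=1$. Start from $\rr=Z_0$ and $\rr'=Z_{-1}$, which are linear in $u=(1,j)$. Let $C$ read the $o$-coordinate of $\rr$, and add a neuron for it as before.

In the limit $R\to\infty$ we have $\rr=Z_{2P}$ after $P$ periods. By \eqref{eq:bit}, a system of constant size therefore shatters $D=2P$ inputs at time $T_0=(6+2\pi)P\le13P$. By Lemma~\ref{lem:run}(b) it has $\norm W\norm A\le L_0$ for an absolute constant $L_0$. Multiplying $W$ by $T_0/T$ moves the final time to $T$. The new system has $\norm W\norm A\le\varepsilon$ for $P=\lfloor\varepsilon T/(13L_0)\rfloor$. If this $P$ is zero, the first bound already exceeds $\varepsilon T/c$.
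\end{proof}

\begin{proof}[Proof of (iii)]
Use the first system from the proof of (ii), now with the inputs $u=(1,\vartheta_\omega)$, with $j=0$, and with one matrix $E$ for all $\omega$. In the notation of Lemma~\ref{lem:pebble}, the symbol $\Pi_l^\pm$ calls $\Pi_{l+1}^+$ on positive multiples of $\ra_l$ and of $F^{2^{K-l-1}}(\ra_l)$. So for each $i<2^K$ there is an occurrence of $\Pi_K^+$ in the word, at a position independent of $\omega$, during which the limit path has a positive multiple of $Z_i$ in $\ra_K$.

Equation \eqref{eq:data} contains the neuron of $F$ that computes $\sigma(3\vartheta-1)$ from $\ra_K$. During the rising pass of this occurrence, its preactivation is positive if $\omega_i=1$. It is negative if $\omega_i=0$, because the ternary expansion of $\vartheta_\omega$ is finite. By uniform convergence the same holds for large $R$.

The neurons of \eqref{eq:clock} and \eqref{eq:gate} behave in the same way for all $\omega$, and the neurons at the knots $1$ and $2$ of $\psi$ switch at the ends of this pass. So the pass can be located in the activation sequence, and $\omega_i$ can be read from it. The $2^{2^K}$ inputs thus have different activation sequences.
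\end{proof}

\begin{remark}
By homogeneity, $E$ and the inputs can be scaled down at will, and the factor $\varepsilon$ can be split evenly between $W$ and $A$. So the examples need no large weights other than the prescribed leak. They also fit the model $\dot x=\sigma(Ax+Bu)$ of \cite{rpd}. For a solution of \eqref{eq:hom}, the integral $X(t)=\int_0^t\sigma(A\xi)$ solves $\dot X=\sigma(AWX+AEu)$, the output is $CWX$, and $\norm{AW}\le\varepsilon$.
\end{remark}

\section{Discussion}

The scheduling signals of ReLU neural ODEs have finite VC-dimension on sampled inputs, as the LPV approach requires. This dimension is exponential in the number of states and unbounded in the integration time, however stable the systems are. The same holds for the output, so the cost belongs to the classification problem and not to the LPV embedding. Our examples shatter with extremely small margins and are consistent with scale-sensitive bounds. They show that a polynomial guarantee for classification needs something beyond small weights and stability, such as a margin or a condition on the distribution.

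Some gaps remain. For $d=m=n$ the exponents differ by a factor $\log n$, and the growth in $T$ is between linear and quadratic. For $m\gg d$ the switching number has order $m^d$, but we do not know whether the VC-dimension is closer to $m^{\Theta(d)}$ or to $2^{\Theta(d)}$ times a fixed power of $m$.

\begin{thebibliography}{99}\small
\bibitem{bang} T. Bang. A solution of the ``plank problem''. \emph{Proc. Amer. Math. Soc.} 2, 1951.
\bibitem{bhlm} P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{bennett} C. H. Bennett. Time/space trade-offs for reversible computation. \emph{SIAM J. Comput.} 18, 1989.
\bibitem{bleistein} L. Bleistein, A. Guilloux. On the generalization and approximation capacities of neural controlled differential equations. arXiv:2305.16791, 2023.
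\bibitem{bournez} O. Bournez, J. Cohen, A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.
\bibitem{branicky} M. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. \emph{Theoret. Comput. Sci.} 138, 1995.
\bibitem{cps} M. K. Camlibel, J.-S. Pang, J. Shen. Conewise linear systems: non-Zenoness and observability. \emph{SIAM J. Control Optim.} 45, 2006.
\bibitem{chen} R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. \emph{NeurIPS}, 2018.
\bibitem{gv} A. Gabrielov, N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In \emph{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}, Kluwer, 2004.
\bibitem{hanin} B. Hanin, D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. \emph{NeurIPS}, 2019.
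\bibitem{hr} J. Hanson, M. Raginsky. Rademacher complexity of neural ODEs via Chen--Fliess series. arXiv:2401.16655, 2024.
\bibitem{hrs} J. Hanson, M. Raginsky, E. Sontag. Learning recurrent neural net models of nonlinear systems. \emph{L4DC}, 2021.
\bibitem{km} M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.} 54, 1997.
\bibitem{kawamura} A. Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. \emph{Comput. Complexity} 19, 2010.
\bibitem{khov} A. Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.
\bibitem{ky} A. Khovanskii, S. Yakovenko. Generalized Rolle theorem in $\mathbb R^n$ and $\mathbb C$. \emph{J. Dynam. Control Systems} 2, 1996.
\bibitem{koiran} P. Koiran, E. Sontag. Vapnik--Chervonenkis dimension of recurrent neural networks. \emph{Discrete Appl. Math.} 86, 1998.
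\bibitem{kratsios} A. Kratsios, G. Cousins, H. S\'aez de Oc\'ariz Borde, B. J. Kim, S. Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097, 2026.
\bibitem{kurdyka} K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. In \emph{Real Algebraic Geometry}, Lecture Notes in Math. 1524, 1992.
\bibitem{kuusela} P. Kuusela, D. Ocone, E. Sontag. Learning complexity dimensions for a continuous-time control system. \emph{SIAM J. Control Optim.} 43, 2004.
\bibitem{marion} P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. arXiv:2305.06648, 2023.
\bibitem{rgpbd} D. R\'acz, M. Gonzalez, M. Petreczky, A. Bencz\'ur, B. Dar\'oczy. A finite-sample generalization bound for stable LPV systems. arXiv:2405.10054, 2024.
\bibitem{rpd} D. R\'acz, M. Petreczky, B. Dar\'oczy. PAC bounds of continuous Linear Parameter-Varying systems related to neural ODEs. arXiv:2307.03630, 2023.
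\bibitem{ssbd} S. Shalev-Shwartz, S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{shen} J. Shen. Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems. \emph{SIAM J. Optim.} 24, 2014.
\bibitem{siegelmann} H. Siegelmann, E. Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.} 50, 1995.
\bibitem{sontag} E. Sontag. A learning result for continuous-time recurrent neural networks. \emph{Systems Control Lett.} 34, 1998.
\bibitem{sussmann} H. Sussmann. Bounds on the number of switchings for trajectories of piecewise analytic vector fields. \emph{J. Differential Equations} 43, 1982.
\bibitem{telgarsky} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{warren} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
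\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:rolle}}\label{app:rolle}

Put $e=Y/|Y|$, $g=Z/|Z|$, $\lambda=|Z|/|Y|$, $a=\langle e,g\rangle$ and $s=\sqrt{1-a^2}$. Then
\[
\dot e=\lambda(g-ae)+v\qquad\text{with }v\perp e,\ |v|\le\kappa.
\]
Since $|g-ae|=|e-ag|=s$ and $\dot g\perp g$, we get $|\dot e|\le\lambda s+\kappa$ and
\[
\dot a=\lambda s^2+\langle v,g-ae\rangle+\langle e-ag,\dot g\rangle\ge s(\lambda s-\kappa-|\dot g|).
\]
For $0<\gamma<1$ let $w_\gamma=\gamma s/\sqrt{1-\gamma^2a^2}\in[0,1]$. Then
\[
\frac d{dt}\arcsin(\gamma a)\ge w_\gamma\lambda s-\kappa-|\dot g|.
\]
Integration gives $\int_Jw_\gamma\lambda s\le\pi+\kappa|J|+\rot(Z)$. As $\gamma\to1$, $w_\gamma\to1$ wherever $s>0$. So the same bound holds for $\int_J\lambda s$. Finally, $\rot(Y)\le\int_J\lambda s+\kappa|J|$. \qed

\section{Proof of Lemma \ref{lem:prism}}\label{app:prism}

We use induction on $d$. For $d=0$ take the single point, with no inequalities. Let $d\ge1$. Discard constant inequalities and scale the others to have unit normals $a_i$.

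We first find a direction transversal to all of them, by Bang's argument \cite{bang}. Choose signs $\epsilon_i$ that maximize the norm of $a=\sum_i\epsilon_ia_i$. From $|a-2\epsilon_ia_i|\le|a|$ we get $\langle a,\epsilon_ia_i\rangle\ge1$. Since $|a|\le r$, the unit vector $e=a/|a|$ has $|\langle a_i,e\rangle|\ge1/r$ for all $i$.

Write $x=\bar x+te$ with $\bar x\perp e$. Each inequality is a lower bound $t\ge g_i(\bar x)$ or an upper bound $t\le g_i(\bar x)$, with $g_i$ affine and $r$-Lipschitz. Both kinds occur because the polytope is bounded. For a lower index $i$ and an upper index $j$, let $P_{ij}\subseteq e^\perp$ be the set where $g_i$ is the largest lower bound, $g_j$ is the smallest upper bound, and $g_i\le g_j$. It is given by fewer than $r$ inequalities. It is bounded, since it lies in the projection of the polytope.

Decompose every nonempty $P_{ij}$ by induction. For each piece $\bar Q$ put
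\[
Q=\{\bar x+te:\ \bar x\in\bar Q,\ g_i(\bar x)\le t\le g_j(\bar x)\}.
\]
We describe $Q$ by the inequalities of $\bar Q$ and the original inequalities $i$ and $j$. There are at most $r^2\cdot r^{2(d-1)}$ such sets, and their union is the polytope.

Suppose that $x$ violates each inequality of $Q$ by at most $\delta$, and put $\Lambda=(r+1)^{d-1}-1$. There is $\bar x'\in\bar Q$ with $|\bar x-\bar x'|\le\Lambda\delta$. Also $g_i(\bar x)-r\delta\le t\le g_j(\bar x)+r\delta$. So $t$ is within $r\delta+r\Lambda\delta$ of the nonempty interval $[g_i(\bar x'),g_j(\bar x')]$. Hence
\[
\dist(x,Q)\le(\Lambda+r+r\Lambda)\delta=\big((r+1)^d-1\big)\delta.
\]
This completes the induction. \qed

\section{Proof of Lemma \ref{lem:level}}\label{app:level}

A \emph{Pfaffian chain} of length $r$ and degree at most $3$ on $\R^N$ is a list of analytic functions $\phi_1,\dots,\phi_r$ such that every first partial derivative of $\phi_j$ is a polynomial of degree at most $3$ in the coordinates and $\phi_1,\dots,\phi_j$. We use the following form of Khovanskii's theorem.

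\begin{theorem}[\cite{khov}; see also {\cite[Section 3]{gv}}]\label{thm:khov}
The common zero set in $\R^N$ of finitely many polynomials of degree at most $\Delta$ in the coordinates and $\phi_1,\dots,\phi_r$ has at most $2^{r^2}(2N\Delta)^{O(N+r)}$ connected components.
\end{theorem}

We express the level set as a projection of such a zero set. The main point is to certify that a neuron keeps its sign on a whole interval by conditions at the endpoints only.

\paragraph{Steps.}
Fix $\theta\in\Theta$ and an input value $u$. For $p\in\{0,1\}^m$ put
\[
M=A_0+W\diag(p)A,\qquad\beta=B_0u+b_0+W\diag(p)(Bu+b).
\]
Then $\norm M\le L$. Along a solution of $\dot x=Mx+\beta$, the derivatives of $z=Ax+Bu+b$ are $z^{(j)}=AM^{j-1}(Mx+\beta)$ for $j\ge1$. A \emph{step} from $x^-$ to $x^+$ consists of a pattern $p$ and a duration $0\le\tau\le1/(4dL)$ such that:
\begin{enumerate}
\item[(1)] the flow of $\dot x=Mx+\beta$ takes $x^-$ to $x^+$ in time $\tau$;
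\item[(2)] $(2p_i-1)z_i\ge0$ at $x^-$ and at $x^+$, for all $i$;
\item[(3)] the product of the values of $z_i^{(j)}$ at $x^-$ and at $x^+$ is nonnegative, for all $i$ and $1\le j\le d$.
\end{enumerate}

We need one fact about this affine flow on an interval of length at most $1/(4dL)$:
\begin{quote}
($*$) For $l\ge1$, either $z_i^{(l)}\equiv0$, or one of $z_i^{(l)},\dots,z_i^{(l+d-1)}$ has no zero.
\end{quote}
To see this, rescale time so that $\norm M\le1/(2d)$ and the length is at most $1/2$. By \eqref{eq:ch}, the vector $Z=(z_i^{(l)},\dots,z_i^{(l+d-1)})$ satisfies $|\dot Z|_\infty\le|Z|_\infty$. So $|Z(t)-Z(0)|_\infty\le(e^{1/2}-1)|Z(0)|_\infty$. Thus either $Z\equiv0$, or the largest coordinate of $Z(0)$ never vanishes.

\paragraph{Every step is a piece of a trajectory of $\Sigma$.}
By ($*$), either $z_i$ is constant or some $z_i^{(j)}$ with $1\le j\le d$ has no zero. If a derivative has a weakly constant sign, the previous one is monotone. If the previous one has positive order, it then has a weakly constant sign by (3). Descending, we find that $z_i$ is monotone. By (2), $\sigma(z)=\diag(p)z$ throughout the step. So the affine flow solves \eqref{eq:sys}.

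\paragraph{Every trajectory is a chain of few steps.}
Consider an input piece of length $T'$. Start from the partition of Theorem~\ref{thm:switch}(i), and refine it so that all lengths are at most $1/(4dL)$. By ($*$) and Rolle's theorem, on each interval every $z_i^{(j)}$ with $1\le j\le d$ vanishes identically or has at most $d-1$ zeros. Cutting at these zeros multiplies the number of intervals by at most $md^2$, and makes each interval a step.

Steps of duration zero are allowed. So we can fix the number of steps for this input piece, independently of $\theta\in\Theta$, at an integer of size $(2md)^{O(d)}(1+LT')$. We require their durations to add up to $T'$. By uniqueness of solutions, $x(t)$ is then the only possible endpoint of such a chain starting at $0$. The chain has $n_s\le(2md)^{O(d)}(k+LT)$ steps in total.

\paragraph{Equations for a step.}
The pattern is described by $p_i(1-p_i)=0$. Conditions (2) and (3) and the bounds on $\tau$ are weak polynomial inequalities of degree $O(d)$. Squared slack variables turn them into equations. Condition (1) says that
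\[
\begin{pmatrix}x^+\\1\end{pmatrix}=e^{\widetilde M}\begin{pmatrix}x^-\\1\end{pmatrix},\qquad\widetilde M=\tau\begin{pmatrix}M&\beta\\0&0\end{pmatrix}.
\]
Introduce unknown complex matrices $U,U',\Lambda,J$, with $\Lambda$ diagonal and $J$ strictly upper triangular, subject to
\[
UU'=I,\qquad\Lambda J=J\Lambda,\qquad\widetilde M=U(\Lambda+J)U'.
\]
The Jordan form provides a solution, and every solution satisfies $e^{\widetilde M}=Ue^\Lambda\sum_{j\le d}(J^j/j!)\,U'$.

The eigenvalues of $\widetilde M$ have modulus at most $1/4$. So each can be written as $a+2\mathrm i\arctan v$ with real unknowns $a,v$, and its exponential is $e^a(1+\mathrm iv)^2/(1+v^2)$. The functions $e^a$, $(1+v^2)^{-1}$, $\arctan v$ form a Pfaffian chain of degree at most $3$ on the whole space. After separating real and imaginary parts, a step uses $O(md^2)$ real unknowns, $3(d+1)$ chain functions, and equations of degree $O(d)$.

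\paragraph{Counting.}
The condition $\theta\in\Theta$ holds exactly when there are $a_0,a_1,a_2\ge0$ with $a_0+a_1a_2\le L$, and real $d\times d$ matrices $R_0,R_1,R_2$, such that
\[
A_0^TA_0+R_0^TR_0=a_0^2I,\qquad A^TA+R_1^TR_1=a_1^2I,\qquad WW^T+R_2^TR_2=a_2^2I.
\]
Use one chain of steps for each of the $l\le n_\theta$ test functions. The value of a test function is a polynomial in $\theta$ and the endpoint of its chain. So the level set is the projection of a zero set as in Theorem~\ref{thm:khov}, with $N,r=O(n_\theta n_smd^2)$ and $\Delta=O(d)$. Projection does not increase the number of components. Therefore
\[
\log\mathcal B=O\big((n_\theta n_smd^2)^2\big)\le n_\theta^2(2md)^{O(d)}(k+LT)^2,
\]
as claimed. \qed

\section{Proof of Lemma \ref{lem:run}}\label{app:run}

(a) Let $f_R(t,\rho)$ be the right-hand side of \eqref{eq:data}. It vanishes at $\rho=0$, and it is Lipschitz in $\rho$ with a constant $\Lambda$ independent of $R$ and $t$. Since $g_Y\ge0$, it converges pointwise to
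\[
f_\infty(t,\rho)=\mu\sum_Y\mathbf 1[g_Y(t)>0]\,G_Y(\rho).
\]
Let $\rho_R$ and $\rho_\infty$ be the corresponding solutions. By Gr\"onwall's inequality and dominated convergence,
\[
\sup_t|\rho_R-\rho_\infty|\le e^{\Lambda T}\int_0^T|f_R(t,\rho_\infty)-f_\infty(t,\rho_\infty)|\,dt\longrightarrow0.
\]
Now $g_Y>0$ exactly in the interior of the passes of $s_Y$. By Lemma~\ref{lem:clock}, the letters of the word are active one at a time and in order, and a letter of level $j$ is active for total time $2/\nu_j$. While $[\rr'\peq G(\rr)]$ is active, $\rr$ is constant. So $\rr'$ receives exactly $(2\mu/\nu_j)G(\rr)$.

(b) Use a separate neuron for each term in the equations. Give height $1$ to the states $g_Y$, height $2$ to the states $h_Y$, height $K+3-j$ to the clocks of level $j$, and height $K+4$ to the constant state. Multiply every state of height $l$ by $R^l$.

The neurons of \eqref{eq:data} then read $\rho$ and the new states $Rg_Y$. Their incoming weights do not depend on $R$ or $\mu$, and their outgoing weights are $\pm\mu w_{Y,l}$.

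For the linear root, every other neuron writes to a state of some height $l$ and reads only states $\xi_i$ of heights $l_i\ge l+1$. In the new coordinates $\tilde\xi_i=R^{l_i}\xi_i$, its term $w\,\sigma(\sum_ia_i\xi_i)$ becomes
\[
\frac wR\,\sigma\Big(\sum_ia_iR^{\,l+1-l_i}\,\tilde\xi_i\Big).
\]
The incoming weights are bounded for $R\ge1$, and the outgoing weight is $O(1/R)$. This proves the first claim.

For the periodic root, give both $s$ and $\dot s$ the height $K+3$. The neurons in their equations read states of at least the same height, so their weights stay bounded. None of the equations depends on the number of periods. \qed

\end{document}
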